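# Sharpness of the Boundedness of Modified Multiplicative Updates for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eight multiplicative update rules for nonnegative matrix factorization are known to generate bounded sequences when all variables are kept above a floor $\epsilon>0$. The known bound has order $1/\epsilon$. We show that this order is attained. Each rule has an index $q\in\{1,3\}$. For every rank $r>q$, there is an open set of positive data on which, from every initial point with nearly optimal error, all limit points have $r-q$ columns of order $1/\epsilon$. Conversely, stationary points with a binding floor and bounded products have at least $q$ columns that stay bounded as $\epsilon\to0$. We also let the floor decrease to zero during the iteration. For each rule and $r\ge4$, on an open set of positive data and from initial points with nearly optimal error, every nonsummable sequence of floors makes the iterates unbounded. On the same instances, floors with a small sum, including zero floors, give convergence to a global minimizer.**

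## I. Introduction

Nonnegative matrix factorization (NMF) approximates a given $m\times n$ matrix $X$ by a product $WH$ of nonnegative matrices of sizes $m\times r$ and $r\times n$. A standard method is the multiplicative update of Lee and Seung [1], which Yang and Oja [2] extended to many error functions. Because the updates may be undefined when variables vanish, Gillis and Glineur [3] replaced every value below a constant $\epsilon>0$ by $\epsilon$. We call this constant the *floor*. Takahashi and Hibi [4] proved global convergence of the modified update for Euclidean distance. Katayama, Takahashi and Takeuchi [5] proved boundedness for eight rules, and global convergence of these rules was established in [6].

The bound in [5] has order $1/\epsilon$. Since the floor is meant to be a negligible perturbation, one would like a bound that is independent of $\epsilon$ for fixed data and a fixed initial point. One would also like to let the floor tend to zero, so that the original problem is solved in the limit. For I-divergence, Hien and Gillis [7] showed that the floor changes the optimal value by $O(\epsilon)$, and pointed out that this gives no information on the optimal solutions.

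The purpose of this paper is to show that neither improvement is possible in general, even for positive data. Theorem 1 shows that the floor can force $r-q$ columns of $W$ to have order $1/\epsilon$. Theorem 2 shows that this number is optimal among stationary points with a binding floor and bounded products. The effect thus begins at rank two for Euclidean distance, but only at rank four for I-divergence and Itakura-Saito divergence. Theorem 3 gives open sets of instances on which the original update converges, while every nonsummable sequence of floors decreasing to zero destroys boundedness.

Our examples use ideas from the rigidity theory of exact factorizations. The rigid pattern of seven zeros in rank three is known from [8], [9]. Krone and Kubjas [9] also append positive rows and columns to exclude distant factorizations, and give boundary matrices with nonrigid factorizations in higher rank. Our balance identity (4) is analogous to the implicit balancing caused by penalty terms [10]. The contribution here is to determine how a floor acts on such factorizations.

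## II. Modified Updates and Their Stationary Points

Throughout the paper, $X$ is positive and $Y=WH$. The error is

$$F(W,H)=D(Y)=\sum_{ij}d(X_{ij},Y_{ij}),\qquad d(x,y)=\int_x^y d'(x,t)\,dt .$$

We write $F_*$ for its infimum over positive pairs. The original update multiplies $W_{ik}$ by a factor $\rho_{ik}$. Six of the eight rules in [5] have the form

$$d'(x,y)=\psi(y)(y-x),\qquad 
\rho_{ik}=\left(\frac{\sum_jX_{ij}\psi(Y_{ij})H_{kj}}{\sum_jY_{ij}\psi(Y_{ij})H_{kj}}\right)^{\eta}$$

with $\psi$ and $\eta\in(0,1]$ as in Table I. For $\alpha$-divergence,

$$d'(x,y)=\frac{1-(x/y)^\alpha}{\alpha},\qquad 
\rho_{ik}=\left(\frac{\sum_j(X_{ij}/Y_{ij})^\alpha H_{kj}}{\sum_jH_{kj}}\right)^{1/\alpha},$$

and Dual I-divergence is the limit $\alpha\to0$. The *index* of a rule is $q=3$ if $d'(x,y)\to-\infty$ as $y\to0$, and $q=1$ otherwise.

TABLE I. THE EIGHT RULES, PARAMETRIZED AS IN [5].

| Objective | $\psi(y)$ | $\eta$ | $q$ |
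|---|---|---|---|
| Euclidean distance | $1$ | $1$ | 1 |
| I-divergence | $y^{-1}$ | $1$ | 3 |
| Dual I-divergence | – | $1$ | 3 |
| Itakura-Saito divergence | $y^{-2}$ | $1/2$ | 3 |
| $\alpha$-divergence | – | $1$ | 1 if $\alpha<0$, else 3 |
| $\beta$-divergence | $y^{\beta-1}$ | $1/\max(1,\beta,1-\beta)$ | 1 if $\beta\ge1$, else 3 |
| Log-Quad cost | $y^{-1}+2$ | $1/2$ | 3 |
| $\alpha\beta$-Bregman divergence ($\alpha\ge1$, $0<\beta<1$) | $\alpha(\alpha-1)y^{\alpha-2}+\beta(1-\beta)y^{\beta-2}$ | $1/(\alpha-\beta+1)$ | 3 |

Given floors $\epsilon_0\ge\epsilon_1\ge\dots\ge0$, the modified update is

$$W^{(l+1)}_{ik}=\max\bigl(\epsilon_l,\;W^{(l)}_{ik}\rho_{ik}\bigr),\tag{1}$$

followed by the symmetric update of $H$, which uses $W^{(l+1)}$. Initial entries are always positive and at least $\epsilon_0$.

Suppose that $\epsilon_l=\epsilon>0$ for all $l$. Each $\rho_{ik}$ is the $\eta$-th power of a weighted mean of the ratios $X_{ij}/Y_{ij}$, and $Y_{ij}\ge\epsilon W_{ik}$. Hence

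$$W_{ik}\rho_{ik}\le W_{ik}^{1-\eta}\bigl(\max_jX_{ij}/\epsilon\bigr)^\eta,$$

which gives the $O(1/\epsilon)$ bound of [5]. It is known [6] that $F$ is nonincreasing along the sequence and that every limit point is a stationary point of the problem

$$\text{Minimize } F(W,H)\quad\text{subject to } W_{ik}\ge\epsilon,\ H_{kj}\ge\epsilon .\tag{2}$$

The gradient of $F$ is $(\Lambda,M)=(GH^T,W^TG)$, where $G_{ij}=d'(X_{ij},Y_{ij})$. It satisfies

$$W^T\Lambda=MH^T.\tag{3}$$

We call any real pair $(\Lambda,M)$ satisfying (3) a *stress* at $(W,H)$. Equivalently, a stress is orthogonal to $(WE,-EH)$ for all $r\times r$ matrices $E$.

A feasible point of (2) is stationary if its gradient is nonnegative and vanishes at all entries above $\epsilon$. The diagonal of (3) then gives

$$\sigma_k:=\sum_i\Lambda_{ik}=\sum_jM_{kj}.\tag{4}$$

A stationary point is *binding* if its gradient is nonzero. The other stationary points are already stationary for the problem without a floor.

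Finally, a *scaling* multiplies column $k$ of $W$ by $s_k>0$ and divides row $k$ of $H$ by $s_k$. It changes neither $F$ nor the factors $\rho_{ik}$.

## III. Sharpness of the Bound

The letters $c,C$ denote positive constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Norms are Euclidean.

### A. Construction

In this subsection $q\in\{1,3\}$ is a parameter, and $r>q$. For $q=1$ let $A=(1)$ and $B=(0)$. For $q=3$ let

$$A=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad 
B=\frac14\begin{pmatrix}0&2&3&1\\2&0&1&3\\2&2&0&0\end{pmatrix}.$$

Let $R$ be the $r\times r$ matrix with diagonal entries 1 and all other entries equal to a small $\delta>0$. Put

$$W_0=\begin{pmatrix}A\;\;\;0\\ R\end{pmatrix},\qquad 
H_0=\left(\begin{matrix}B\\ \mathbf 1\end{matrix}\;\;\;R\right),\qquad X_0=W_0H_0,$$

where $\mathbf 1$ is a block of ones with $r-q$ rows. The matrix $X_0$ has rank $r$. It is positive if $q=3$, and only its $(1,1)$ entry vanishes if $q=1$. In this subsection, constants depend only on $r$.

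Let $\mathcal Z$ be the set of positions of the zeros of $(W_0,H_0)$, so $|\mathcal Z|=q(r-1)+1$. For any pair, $W'$ denotes the last $r$ rows of $W$ and $H'$ the last $r$ columns of $H$. We define $\Lambda',M'$ likewise.

The stresses at $(W_0,H_0)$ supported on $\mathcal Z$ are the multiples of one stress $S_0$, which is positive on $\mathcal Z$. For $q=1$, (3) says $\Lambda_{1p}=M_{11}$ for $p>1$. For $q=3$, it gives

$$\Lambda_{11}=\Lambda_{22}=\Lambda_{33}=\tfrac12M_{11}=\tfrac12M_{22}=M_{33}=M_{34},$$

and, since $A$ is invertible, every $\Lambda_{ip}$ with $i\le3<p$ has the same value.

For a pair $(W,H)$ vanishing on $\mathcal Z$, let $J(E)$ be the restriction of $(WE,-EH)$ to $\mathcal Z$. It depends only on the $q(r-1)$ off-diagonal entries in the first $q$ rows of $E$. The orthogonal complement of its range consists of the stresses supported on $\mathcal Z$. Counting dimensions gives two facts. Every such pair has a nonzero stress supported on $\mathcal Z$. At $(W_0,H_0)$, the map $J$ is injective in those $q(r-1)$ entries.

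*Lemma 1:* Let $\delta$ be small. Up to permutation and scaling, every nonnegative factorization of $X_0$ with inner dimension $r$ is $(W_0T,T^{-1}H_0)$, where $T=I+E$, $\|E\|\le C\delta$, and the diagonal and first $q$ rows of $E$ vanish.

*Proof:* Since $X_0$ has rank $r$, the factorization is $(W_0T,T^{-1}H_0)$ for some $T$, and $W'H'=R^2=I+O(\delta)$. For each $i$ there is a $k$ with $W'_{ik}H'_{ki}\ge1/r$. Distinct $i,j$ cannot share $k$, because $(W'_{ik}H'_{kj})(W'_{jk}H'_{ki})=O(\delta^2)$. After permutation and scaling, $W'_{kk}=1$ and $H'_{kk}\ge1/r$. Thus $W'=I+O(\delta)$ and $T=I+O(\delta)$. A further scaling gives $T$ a unit diagonal.

Let $E_1$ consist of the first $q$ rows of $E$. Since $W=W_0+W_0E$ and $H=H_0-EH$, the restriction of $(W,H)$ to $\mathcal Z$ is

$$J(E)+O(\delta\|E_1\|)\ge0 .$$

Here $J$ is taken at $(W_0,H_0)$ and does not depend on $\delta$. As $J(E)$ is orthogonal to the positive vector $S_0$, we obtain $\|J(E)\|\le C\delta\|E_1\|$. Injectivity gives $E_1=0$. ■

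Let $\mathcal K$ be the compact set of nonnegative pairs of the form in Lemma 1. Let $\mathcal N$ be its closed neighborhood of a small radius, at most $\delta/8$. A *representative* of a pair is a point of $\mathcal N$ obtained from it by permutation and scaling.

Every nonnegative pair whose product is close enough to $X_0$ has a representative. Indeed, if products tend to $X_0$, scale each column of $W$ to have the same sum as the corresponding row of $H$. The pairs are then bounded, and Lemma 1 applies to their limit points.

An entry of a pair in $\mathcal N$ is *large* if it is at least $\delta/2$. On $\mathcal K$, the entries in $\mathcal Z$ vanish, and

$$W'=R+E+O(\delta^2),\qquad H'=R-E+O(\delta^2).$$

Consequently, on $\mathcal N$ no entry in $\mathcal Z$ is large. Every other entry that is not large is $W'_{kp}$ or $H'_{kp}$ with $k>q$ and $p\ne k$, and at most one of the two occurs for each $(k,p)$. We call these other entries *exceptional*.

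The next lemma is the main tool for both lower bounds.

*Lemma 2:* Let $\delta$ be small, and let $S$ be a stress at $(W,H)\in\mathcal N$. Put $\nu=\|S\|$, and let $g$ be the norm of $S$ on the large positions.

1) $\|S-tS_0\|\le C(g+\delta\nu)$ for some real $t$. In particular, $\nu\le Cg$ if $S\perp S_0$.

2) If $W\ge0$, then $\nu\sum_{i\le q<k}W_{ik}\le Cg$.

*Proof:* Consider (3) at $(W_0,H_0)$ with $R$ replaced by $I$, and with unknowns only on $\mathcal Z$ and the exceptional positions. The equations with row index $k>q$ read $\Lambda'_{kp}=M'_{kp}$, so the exceptional unknowns vanish. The solution space is therefore spanned by $S_0$. The restriction of $S$ to these positions solves this system with error $O(g+\delta\nu)$. There are finitely many choices of exceptional positions, so 1) follows.

Put $w=\sum_{i\le q<k}W_{ik}=O(\delta)$. If $g\ge\delta\nu$, then 2) is immediate. Otherwise 1) shows, after changing the sign of $S$ if necessary, that $S\ge c\nu$ on $\mathcal Z$. Let $y$ be the norm of $S$ on the exceptional positions. For $k>q$, (3) gives

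$$\sum_{i\le q}W_{ik}\Lambda_{ip}+\Lambda'_{kp}-M'_{kp}=O(g+\delta y).$$

The equations with $p\ne k$ yield $y\le C(\nu w+g)$. Summing those with $p=k$ yields

$$c\nu w\le C(g+\delta y)\le Cg+C\delta\nu w .$$

For small $\delta$, the last term is absorbed in the left-hand side. ■

We now fix $\delta$ and allow constants to depend on it.

### B. Choice of the Data

We perturb $X_0$ so that no nearly optimal positive pair has zero gradient. Write a pair as $(u,z)$, where $z$ lists its entries in $\mathcal Z$ and $u$ lists the others.

*Lemma 3:* Take any of the eight rules, $r\ge4$, and the construction with $q=3$. Arbitrarily near $X_0$ there is a nonempty open set of positive matrices $X$, each admitting $\theta>F_*$ and $c>0$ with the following property. Every positive pair with $F<\theta$ has a representative, at which $\partial F/\partial z_e\ge c$ for all $e\in\mathcal Z$.

*Proof:* Near $\mathcal K$, the map $\pi(W,H)=WH$ is a submersion onto the manifold $\mathcal M$ of matrices of rank $r$. The kernel of its differential is $\{(WE,-EH)\}$. Hence the stresses are exactly the pullbacks of covectors on $\mathcal M$.

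At a point of $\mathcal N$ with $z=0$, the stresses supported on $\mathcal Z$ form a nonzero space, which is one-dimensional by Lemma 2. So $\pi$ restricted to $\{z=0\}$ has constant corank one. It maps a neighborhood of $(W_0,H_0)$ in $\{z=0\}$ onto a smooth hypersurface $\{\chi=0\}$ of $\mathcal M$ near $X_0$, where $d\chi\ne0$. The pairs in this neighborhood are nonnegative.

Normalize $\chi$ so that $\nabla(\chi\circ\pi)=S_0$ at $(W_0,H_0)$. For $T$ as in Lemma 1, the map $(W,H)\mapsto(WT,T^{-1}H)$ preserves $\pi$ and $\{z=0\}$. It transforms gradients by $(\Lambda,M)\mapsto(\Lambda T^{-T},T^TM)$, so $\nabla(\chi\circ\pi)=S_0+O(\delta)$ on $\mathcal K$. After shrinking $\mathcal N$, we have on $\mathcal N$

$$\chi(\pi(u,0))=0,\qquad \partial(\chi\circ\pi)/\partial z_e\ge c .\tag{5}$$

In particular, $\chi(WH)\ge c\|z\|$ for nonnegative pairs in $\mathcal N$.

Choose a chart of $\mathcal M$ centered at $X_0$ in which $\chi$ is a coordinate. Since $\partial_y^2d(x,x)>0$, there is a ball in this chart on which $D$ is strongly convex for all $X$ near $X_0$. Shrink $\mathcal N$ so that $\pi(\mathcal N)$ lies in the ball. The minimizer $\hat Y$ of $D$ on the ball is interior and continuous in $X$. We take the open set of $X$ near $X_0$ with $\chi(\hat Y)<0$. It is nonempty because $\hat Y=X$ for $X\in\mathcal M$.

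Let $Y_*$ minimize $D$ on the half-ball $\chi\ge0$. It is close to $X_0$, because $D(Y_*)\le D(X_0)$. Since $\hat Y$ is the only critical point in the ball,

$$\chi(Y_*)=0,\qquad dD=\gamma\,d\chi\ \text{ at }Y_*\text{ for some }\gamma>0 .$$

The function $d(x,\cdot)$ increases strictly away from $x$. Hence a pair with small error has its product near $X_0$, has a representative, and satisfies $\chi\ge0$. As $Y_*$ has a nonnegative factorization, $F_*=D(Y_*)$.

As $F\to F_*$, we have $WH\to Y_*$. At representatives, it follows that $z\to0$ and $\nabla F-\gamma\nabla(\chi\circ\pi)\to0$. Now (5) proves the claim. ■

*Lemma 4:* Take a rule of index 1, $r\ge2$, and the construction with $q=1$. There are $t\in(0,1]$ and a nonempty open set of positive matrices $X$, each admitting $\theta>F_*$ with the following property. Every positive pair with $F<\theta$ has nonzero gradient, and has a representative after the first row of $W$ and the first column of $H$ are divided by $t$.

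*Proof:* The rule is $\beta$-divergence with $\beta\ge1$, which includes Euclidean distance, or $\alpha$-divergence with $\alpha<0$. We have $d'(x,\cdot)\ge-\mu$, where $\mu=x^\beta$ or $\mu=1/|\alpha|$, respectively. In the first case we take $t=1$. In the second case $d$ is homogeneous of degree one.

Divide the first row and the first column of both $X$ and $Y$ by $t$. In the new variables the error is $\sum\omega_{ij}d(X_{ij},Y_{ij})$. Here $\omega_{11}=t^2$, the other weights in the first row and column are $t$, and all remaining weights are 1.

A matrix $Y$ of rank at most $r$ whose other entries are near those of $X_0$ satisfies $Y_{11}=\varphi(Y)$, where $\varphi$ is the function of those entries given by the Schur complement. Its derivatives are $-\xi_i\xi'_j$, where $\xi,\xi'$ are the left and right null vectors with first entry 1. At $X_0$,

$$\xi=(1,-R^{-1}e_1),\qquad \xi'=(1,-R^{-1}(\mathbf 1-e_1)).$$

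These vectors have no zero entry, so the derivatives of $\varphi$ have constant signs near $X_0$.

Let $X$ be $W_0(H_0-\tau e_1e_1^T)$ with its $(1,1)$ entry replaced by $x>0$. Then $\varphi(X)=-\tau$. Choose $\tau>0$ small, and then $t$ and $x$ such that $t\mu/\tau$ is small and $d(x,0)\le\tau^2$. The error at $(W_0,H_0)$ is less than $\theta=Ct\tau^2$, with $C$ independent of $t,\tau,x$. Thus $F_*<\theta$. If $F<\theta$, all entries of $Y$ other than $Y_{11}$ are within $O(\tau)$ of those of $X_0$, and so is $Y_{11}=\varphi(Y)$. Hence a representative exists.

Suppose that the gradient vanishes. Then $\omega_{ij}d'(X_{ij},Y_{ij})=\gamma\xi_i\xi'_j$ for some $\gamma\ge-t^2\mu$.

- If $\gamma\ge0$, each $Y_{ij}-X_{ij}$ is zero or has the sign of $\xi_i\xi'_j$. The mean value theorem gives $\varphi(Y)\le\varphi(X)<0$.
- If $\gamma<0$, then $|Y_{ij}-X_{ij}|\le Ct\mu$ for $(i,j)\ne(1,1)$. Hence $\varphi(Y)\le-\tau+Ct\mu<0$.

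Both cases contradict $Y_{11}>0$. The argument applies unchanged to all data sufficiently near $X$. ■

### C. Size of the Limit Points

We can now prove our first main result.

*Theorem 1:* Take a rule of index $q$ and let $r>q$. There is a nonempty open set of positive matrices, of size $(r+1)\times(r+1)$ if $q=1$ and $(r+3)\times(r+4)$ if $q=3$, each admitting $\theta>F_*$ and $c>0$ with the following property. For every $\epsilon>0$, every stationary point of (2) with $F<\theta$ is binding, and at least $r-q$ columns of its $W$ contain an entry of size at least $c/\epsilon$.

In particular, for every initial pair with $F<\theta$ and every constant floor $\epsilon>0$ not exceeding its entries,

$$\liminf_{l\to\infty}\ \max_{ik}W^{(l)}_{ik}\ge c/\epsilon .$$

*Proof:* Choose the data by Lemma 3 or Lemma 4. The stationary point is then binding. Let $(\bar W,\bar H)$ be its representative and $(\bar\Lambda,\bar M)$ the gradient in these variables. This gradient is a stress with norm $\nu>0$. After relabeling, there are $s_k>0$ such that

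$$W_{ik}\asymp s_k\bar W_{ik},\quad H_{kj}\asymp\bar H_{kj}/s_k,\quad \bar\Lambda_{ik}\asymp s_k\Lambda_{ik},\quad \bar M_{kj}\asymp M_{kj}/s_k .$$

The implied constants come only from the factor $t$ in Lemma 4. By (4), both $\sigma_ks_k$ and $\sigma_k/s_k$ are at most $C\nu$.

Suppose that $\bar W_{ik}$ is large and $\bar\Lambda_{ik}\ne0$. Then $W_{ik}=\epsilon$, so $s_k\le C\epsilon$, and

$$\bar\Lambda_{ik}\le Cs_k^2\,(\sigma_k/s_k)\le C\epsilon^2\nu .$$

Similarly, if $\bar H_{kj}$ is large and $\bar M_{kj}\neq0$, then $1/s_k\le C\epsilon$ and $\bar M_{kj}\le C\epsilon^2\nu$. Thus $g\le C\epsilon^2\nu$. For every $k>q$, Lemma 2 gives

$$\epsilon/s_k\le C\bar W_{1k}\le C\epsilon^2 .$$

Hence $W'_{kk}\asymp s_k\ge c/\epsilon$. The last assertion follows because the sequence is bounded and its limit points are stationary with $F<\theta$. ■

The products in Theorem 1 are bounded independently of $\epsilon$. The next theorem shows that, for such points, the number $r-q$ cannot be increased.

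*Theorem 2:* Fix a rule of index $q$, a positive matrix $X$ of any size, $r\ge1$ and $\bar y>0$. There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$. At every binding stationary point of (2) with all $Y_{ij}\le\bar y$, at least $q$ columns of $W$ and at least $q$ rows of $H$ have all their entries below $C$. In particular, no such point exists if $r<q$.

*Proof:* Since $GH^T\ge0$ and $W^TG\ge0$, every row and column of $Y$ has an entry with $Y_{ij}\ge X_{ij}$. So all row and column sums of $Y$ are $\asymp1$.

If $q=3$, every entry of $Y$ is at least $c$. To see this, fix $(i,j)$ and choose $i'$ with $Y_{i'j}\ge X_{i'j}$. We have

$$\sum_{j'}G_{ij'}Y_{i'j'}=\sum_k\Lambda_{ik}W_{i'k}\ge0 .$$

As $G$ is bounded above, $G_{ij}\ge-C$. The definition of the index then gives $Y_{ij}\ge c$.

Put $a_k=\sum_iW_{ik}$ and $b_k=\sum_jH_{kj}$, so that $a_kb_k\le C$. Let $\Gamma=W^T\Lambda=MH^T$ and $N_{kp}=b_k\Gamma_{kp}a_p\ge0$. Multiply $(\Lambda,M)$ by a positive number so that the entries of $N$ sum to 1. By (4), its row and column sums satisfy

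$$N_{k+}\asymp\sigma_kb_k,\qquad N_{+k}\asymp\sigma_ka_k .\tag{6}$$

If $N_{k+}\ge c$, then $a_k\le Cb_k$ and hence $a_k\le C$. Likewise, $N_{+k}\ge c$ implies $b_k\le C$. Some row sum and some column sum are at least $1/r$, which settles the case $q=1$.

Let $q=3$. From $\Gamma^2=MY^T\Lambda$, the bound $Y_{ij}\ge c$ and (6), we obtain

$$\sum_p\frac{N_{kp}N_{pk'}}{a_pb_p}\ge cN_{k+}N_{+k'} .$$

Moreover, $N_{kp}\le\sigma_kb_k\,a_pb_p\le Ca_pb_p$, and similarly $N_{pk'}\le Ca_pb_p$. Therefore

$$\max_p\ \min(N_{kp},N_{pk'})\ge cN_{k+}N_{+k'} .\tag{7}$$

On the other hand, $N_{kk}=\epsilon\sigma_ka_kb_k\le C\epsilon\min(a_k,b_k)\le C\epsilon$.

Apply (7) to a row and a column whose sums are at least $1/r$. This gives $p_1$ with $N_{p_1+},N_{+p_1}\ge c$. Applying (7) to $(p_1,p_1)$ gives $p_2$ with $N_{p_1p_2},N_{p_2p_1}\ge c$. Applying it to $(p_1,p_2)$ gives $p_3$ with $N_{p_1p_3},N_{p_3p_2}\ge c$. For small $\epsilon$, the bound on the diagonal shows that the three indices are distinct. Each has row sum and column sum at least $c$. ■

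*Corollary 1:* Take any of the eight rules except $\beta$-divergence with $\beta<-1$. Optimal solutions of (2) can be chosen to stay bounded as $\epsilon\to0$, for every positive $X$ of every size, if and only if $r\le q$.

*Proof:* For these rules $d(x,y)\to\infty$ as $y\to\infty$. So optimal solutions exist, and their products are uniformly bounded for $\epsilon\le1$. The optimal value $v(\epsilon)$ tends monotonically to $F_*$ as $\epsilon\to0$. Theorem 1 therefore settles the case $r>q$.

Let $r\le q$. If all optimal solutions are binding for all small $\epsilon$, Theorem 2 applies. Otherwise $v(\epsilon)$ is a critical value of $F$ along a sequence $\epsilon\to0$. The critical values of $F$ on positive pairs form a null set by Sard's theorem. This set is definable in the real exponential field, so it is a finite union of points and intervals [11]. It is thus finite. Hence $v$ is constant on some interval $(0,\epsilon']$, and an optimal solution for $\epsilon'$ is optimal for every smaller floor. ■

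## IV. Unboundedness under Vanishing Floors

We now let the floor decrease to zero. We use the data of Lemma 3, with $X$ sufficiently close to $X_0$ and $\theta$ sufficiently close to $F_*$. When $F<\theta$, all ratios $X_{ij}/Y_{ij}$ are then close to 1, and we may assume that all update factors lie in $[0.9,1.1]$. We first give a local form of the descent argument of [1].

*Lemma 5:* At a positive pair with $F<\theta$, we have $\rho_{ik}=1-\kappa_{ik}\Lambda_{ik}$ with $\kappa_{ik}\asymp1/\sum_jH_{kj}$. Update any subset of the entries of $W$ by (1), using for each a floor not exceeding its current value. The change $\Delta$ satisfies

$$F(W+\Delta,H)\le F(W,H)-\frac13\sum_{ik}\frac{\Delta_{ik}^2}{\kappa_{ik}W_{ik}} .$$

The symmetric statements hold for $H$.

*Proof:* For the first six rules of Section II, $\rho_{ik}=(1-\Lambda_{ik}/Q)^\eta$ with $Q=\sum_jY_{ij}\psi(Y_{ij})H_{kj}$. For the other two, $\rho_{ik}$ is $(1-\alpha\Lambda_{ik}/Q)^{1/\alpha}$ or $\exp(-\Lambda_{ik}/Q)$ with $Q=\sum_jH_{kj}$. Put $d''_{ij}=\partial_y^2d(X_{ij},X_{ij})$. In all cases we can take

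$$\kappa_{ik}=\frac{\eta+o(1)}{\sum_jd''_{ij}Y_{ij}H_{kj}},$$

where $o(1)$ tends to zero uniformly as $Y-X\to0$.

The change $\Delta_{ik}$ lies between 0 and $-\kappa_{ik}W_{ik}\Lambda_{ik}$. Hence $\Lambda_{ik}\Delta_{ik}\le-\Delta_{ik}^2/(\kappa_{ik}W_{ik})$. By the Cauchy–Schwarz inequality, $(\Delta H)_{ij}^2\le Y_{ij}\sum_k\Delta_{ik}^2H_{kj}/W_{ik}$. The second-order remainder in Taylor's formula is therefore at most $(\eta/2+o(1))\sum_{ik}\Delta_{ik}^2/(\kappa_{ik}W_{ik})$. Since $\eta\le1$, the claim follows. ■

Our second main result is the following.

*Theorem 3:* Take any of the eight rules and $r\ge4$. There is a nonempty open set of positive $(r+3)\times(r+4)$ matrices $X$, each admitting $\theta>F_*$ such that the following holds. Fix a positive initial pair with $F<\theta$, and consider nonincreasing floors $\epsilon_l\to0$ not exceeding its entries.

1) There is $\bar\epsilon>0$, depending only on the rule, $X$ and the initial pair, such that the iterates converge to a global minimizer of $F$ over nonnegative pairs whenever $\sum_l\epsilon_l\le\bar\epsilon$. This includes the original update.

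2) If $\sum_l\epsilon_l=\infty$, the iterates are unbounded.

*Proof:* By Lemma 5, all iterates and half-step iterates satisfy $F<\theta$ and have representatives. The permutation in a representative is determined by the dominant entries of $W'$. Since the update factors are close to 1, it never changes, and we take it to be the identity.

Write the iterates as $(u_l,z_l)$. By Lemmas 3 and 5 and invariance under scaling, every entry in $\mathcal Z$ has an update factor at most $1-c$. Hence, entrywise,

$$\epsilon_l\le z_{l+1}\le\max\bigl(\epsilon_l,(1-c)z_l\bigr)\le z_l .\tag{8}$$

Define

$$P(u)=F(u,0)-F_*,\qquad \Phi(u)=\sum_{e\in\mathcal Z}\frac{\partial F}{\partial z_e}(u,0).$$

Put $P_l=P(u_l)$, $\Phi_l=\Phi(u_l)$ and $h_l=\|u_{l+1}-u_l\|$. Let $g_l$ be the norm of $\nabla F(u_l,z_l)$ on the positions that are large in a representative.

We first derive estimates for an iteration in which the scaling factors $s_k$ lie in $[1/L,L]$ and the floor is too small to affect the large entries. Constants may depend on $X$ and $L$. The derivatives of $F$ are bounded on the segments used below, because the products remain near $X_0$.

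By (5), $\pi(u,0)$ lies on $\{\chi=0\}$, where $D$ is strongly convex with minimizer $Y_*$. Thus $P\ge0$, and $\sqrt P$ is comparable to the norm of the differential of $D$ along this hypersurface. In particular, $\|\nabla P\|\le C\sqrt P$. Conversely, at the representative of $(u,0)$, subtract from $\nabla F$ the multiple of $\nabla(\chi\circ\pi)$ that makes it orthogonal to $S_0$. This changes neither its large entries nor the differential along the hypersurface. Part 1) of Lemma 2 then gives

$$\sqrt{P_l}\le C(g_l+\|z_l\|).\tag{9}$$

By Lemma 5, each entry moves by at most $C$ times the modulus of its partial derivative, and each large entry moves by at least $c$ times that modulus. Between the two half-steps the gradient changes by at most $C$ times the change of $W$. Therefore

$$h_l\le C\bigl(\sqrt{P_l}+\|z_l\|\bigr),\qquad g_l\le C\bigl(h_l+\|z_l-z_{l+1}\|\bigr).\tag{10}$$

Finally, apply Lemma 5 in each half-step to the entries of $u$ alone, holding $z$ at its value before that half-step. The two decreases of $F$ sum to at least $ch_l^2$. Since $\nabla_uF(u,z)=\nabla P(u)+O(\|z\|)$, we obtain

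$$P_{l+1}-P_l\le-ch_l^2+C\|z_l\|h_l .\tag{11}$$

*Part 1).* Apply to the whole sequence the fixed scaling that takes the initial pair to its representative. The floors now depend on the entry and are at most $L_0\epsilon_l$, where $L_0$ depends on the initial pair. Estimates (8)–(11) remain valid with these floors. Take $L=3$ and $\bar\epsilon$ small.

While the estimates apply, (9) and (10) give $P_l\le C(h_l^2+\|z_l\|^2)$. Then (11) and (8) give

$$\sqrt{P_{l+1}}\le(1-c)\sqrt{P_l}+C\|z_l\|,\qquad 
\|z_{l+1}\|\le(1-c)\|z_l\|+CL_0\epsilon_l .$$

Summing and using (10), we obtain

$$\sum_lh_l\le C\Bigl(\sqrt{P_0}+\|z_0\|+L_0\sum_l\epsilon_l\Bigr).\tag{12}$$

The constant $C$ does not depend on the initial pair and remains valid when $\theta$ is reduced. By the proof of Lemma 3, $P_0$ and $z_0$ tend to zero uniformly as $\theta\to F_*$. We choose $\theta$, and then $\bar\epsilon$, so that the right-hand side is at most $1/4$.

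Each $W'_{kk}$ then stays within $1/4$ of its initial value $1+O(\delta)$. So the scaling factors stay in $[1/2,2]$, and the estimates apply to the next iteration. By induction they apply to all iterations. Thus $u_l$ converges, $z_l\to0$ and $P_l\to0$.

*Part 2).* Suppose that the sequence is bounded. Since $W'_{kk}\asymp s_k$ and $H'_{kk}\asymp1/s_k$, the preceding estimates hold for some $L$ and all large $l$. Put $\zeta_l=\sum_{e\in\mathcal Z}(z_{l,e}-\epsilon_l)\ge0$. By (8),

$$\zeta_{l+1}\le(1-c)\zeta_l+|\mathcal Z|(\epsilon_l-\epsilon_{l+1}),$$

so $\sum_l\zeta_l<\infty$. Also, $\|z_l-z_{l+1}\|\le\zeta_l$ and $\|z_l\|\le C(\epsilon_l+\zeta_l)$.

By Lemma 3, the norm of the full gradient is bounded below. Part 2) of Lemma 2 therefore gives $\epsilon_l\le W^{(l)}_{1r}\le Cg_l$. With $e_l=\sqrt{P_l}+\epsilon_l$, (9) and (10) become

$$e_l\le C(h_l+\zeta_l),\qquad h_l\le C(e_l+\zeta_l).\tag{13}$$

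For $\epsilon_l\le z\le z_l$ we have $\nabla_uF=\nabla P+\epsilon_l\nabla\Phi+O(\zeta_l+\epsilon_l^2)$. The argument for (11) thus gives

$$\Theta_l:=P_{l+1}-P_l+\epsilon_l(\Phi_{l+1}-\Phi_l)\le-ch_l^2+C(\zeta_l+\epsilon_l^2)h_l .\tag{14}$$

For a constant $K\ge1$ to be chosen, define

$$\Omega_l=\sqrt{P_l+K^2\epsilon_l^2},\qquad V_l=\Phi_l+2K\Omega_l .$$

All floors are positive because their sum diverges, so $\Omega_l>0$. Fix a small $c_1>0$ independent of $K$.

We first consider the case $\zeta_l\le c_1e_l$. Then (13) gives $h_l\asymp e_l$, and (14) gives $\Theta_l\le-ch_l^2$ for large $l$. By concavity of the square root and $\epsilon_{l+1}\le\epsilon_l$,

$$\begin{aligned}
V_{l+1}-V_l&\le\Phi_{l+1}-\Phi_l+\frac K{\Omega_l}(P_{l+1}-P_l)\\
&=\frac{K\Theta_l+(\Omega_l-K\epsilon_l)(\Phi_{l+1}-\Phi_l)}{\Omega_l}\\
&\le(C-cK)\frac{h_l^2}{\Omega_l}.
\end{aligned}$$

The last step uses $0\le\Omega_l-K\epsilon_l\le\sqrt{P_l}\le Ch_l$, and its constants do not depend on $K$. Fix $K$ with $cK-C\ge1$. Since $\Omega_l\le Ke_l$, we obtain $V_{l+1}-V_l\le-c\epsilon_l$.

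We next consider the case $\zeta_l>c_1e_l$. Then $\epsilon_l$, $\sqrt{P_l}$ and $h_l$ are all $O(\zeta_l)$. By (11), so is $\Omega_{l+1}$. Hence $V_{l+1}-V_l\le C\zeta_l$.

In both cases,

$$V_{l+1}\le V_l-c\epsilon_l+C\zeta_l$$

for all large $l$. Since $V_l$ is bounded below and $\sum_l\zeta_l<\infty$, it follows that $\sum_l\epsilon_l<\infty$. This is a contradiction. ■

For example, take an instance from Theorem 3 and $\epsilon_l=\epsilon(l+1)^{-a}$ with a fixed $a\ge0$. For all sufficiently small $\epsilon>0$, the sequence is bounded if $a=0$ or $a>1$, and unbounded if $0<a\le1$.

The growth in these examples is slow. Applying (12) to a constant floor that is set to zero after $\lfloor\bar\epsilon/\epsilon\rfloor$ steps shows that the iterates stay in a set bounded independently of $\epsilon$ for that many steps. Our results therefore do not predict overflow when the floor is near machine precision.

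## V. Conclusions

We have shown that the $O(1/\epsilon)$ bound of [5] is sharp for each of its eight rules, on open sets of positive data and from initial points that do not depend on $\epsilon$. Among binding stationary points with bounded products, the largest possible number of columns of order $1/\epsilon$ is $\max(r-q,0)$. For $r\ge4$, the constant floor cannot be replaced by any nonsummable sequence decreasing to zero, even on instances where the original update converges.

Two questions remain open. Theorem 2 concerns binding stationary points, and we have not proved that entire trajectories are bounded uniformly in $\epsilon$ when $r\le q$. We have also not determined whether summable floors preserve boundedness outside the setting of Theorem 3.

## References

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems*, vol. 13, 2001, pp. 556–562.

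[2] Z. Yang and E. Oja, "Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization," *IEEE Transactions on Neural Networks*, vol. 22, no. 12, pp. 1878–1891, 2011.

[3] N. Gillis and F. Glineur, "Nonnegative factorization and the maximum edge biclique problem," arXiv:0810.4225, 2008.

[4] N. Takahashi and R. Hibi, "Global convergence of modified multiplicative updates for nonnegative matrix factorization," *Computational Optimization and Applications*, vol. 57, 2014.

[5] J. Katayama, N. Takahashi, and J. Takeuchi, "Boundedness of modified multiplicative updates for nonnegative matrix factorization," in *Proceedings of IEEE CAMSAP*, 2013.

[6] N. Takahashi, J. Katayama, M. Seki, and J. Takeuchi, "A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization," *Computational Optimization and Applications*, vol. 71, 2018.

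[7] L. T. K. Hien and N. Gillis, "Algorithms for nonnegative matrix factorization with the Kullback-Leibler divergence," arXiv:2010.01935, 2020.

[8] K. Kubjas, E. Robeva, and B. Sturmfels, "Fixed points of the EM algorithm and nonnegative rank boundaries," *Annals of Statistics*, vol. 43, no. 1, 2015.

[9] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," arXiv:1902.02868, 2019.

[10] J. E. Cohen and V. Leplat, "Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models," arXiv:2403.18517, 2024.

[11] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, no. 4, pp. 1051–1094, 1996.
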